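# The Sample Complexity of Boundary Detection in High Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to detect the boundary of an $n$-dimensional manifold when $n$ is large. For data on an embedded $n$-ball of bounded curvature, the answer is $n^{\Theta(\sqrt n)}$, far fewer than are needed to populate local neighborhoods. Above this threshold, one can recover the distance to the boundary and the boundary normal at almost every data point. This holds for curved manifolds with unknown non-uniform density and unknown noise, at a cost that is linear in the ambient dimension. Below the threshold, no method ranks the points by their distance to the boundary better than a coin does. For embeddings with $m$ bounded derivatives, the threshold is $\exp(n^{1/m+o(1)})$. For other topologies, we bound the sample size by a count of Laplace eigenvalues. The results are information-theoretic: our estimator is not computationally efficient.

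## 1 Introduction

Suppose that a point cloud is sampled from a manifold with boundary. A boundary detector should report which points are closest to the boundary, and in which direction it lies. Hickok, Galanti, Al Dalahmah and Blumberg [12] designed two detectors for noisy, high-dimensional, non-uniform data. To show how their hyperplane method scales with the intrinsic dimension $n$, they proved that it tells a ball from a half ball using a number of neighbors that is polynomial in $n$.

This leaves open how large the *point cloud* must be. In a sample of size $e^{o(n)}$ from a ball, all pairs of points are almost equally far apart, so no neighborhood resembles a small ball or half ball. Moreover, nearly all points lie within $O(1/n)$ of the boundary, so an informative score must resolve distances smaller than $1/n$. Both facts suggest that boundary detection needs exponentially many samples. We show that it does not, and we find the correct order of growth.

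### 1.1 Contributions

We construct an estimator that finds the distance to the boundary with error $o(1/n)$, and the normal with error $o(1)$, at all but a vanishing fraction of the points (Theorem 2.1). The same construction decides whether a boundary is present (Corollary 2.3). We also prove a lower bound for all methods, which holds even for flat, noiseless data (Theorem 3.1).

For $N$ points on an embedded ball in $\mathbb R^D$, the results are as follows.

| Embedding | Ranking is no better than chance | Distances and normals are recovered |
|---|---|---|
| Bounded curvature | $\log N\ll\sqrt n\log n$ | $\log(N/D)\gg\sqrt n\log n$ |
| $m\ge3$ bounded derivatives | $\log N\le n^{1/m}$ | $\log(N/D)\ge3n^{1/m}\log^2n$ |

### 1.2 Related Work

The existing theory of boundary detection treats $n$ as fixed. Berry and Sauer [5], Aaron and Cholaquidis [2], and Calder, Park and Slepčev [7] analyze statistics of shrinking neighborhoods. Kohli et al. [14] allow high-dimensional noise, given the tangent spaces. Aamari, Aaron and Levrard [1] obtain the rate $(\log N/N)^{2/(n+1)}$ for noiseless data on any manifold of positive reach, and show that it is minimax up to logarithms. Even ignoring dimensional constants, this rate reaches $1/n$ only when $N\ge n^{n/2}$. Our model differs from theirs in bounding the global complexity of the manifold, which is necessary (Section 3).

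A second line of work lets the dimension grow. Learning an arbitrary convex body from uniform samples is hard [11], and in fact takes $2^{\Omega(n)}$ points [15]. Low-degree approximation gives subexponential learning from *labeled* examples under product or log-concave distributions [16, 13, 6]. We borrow that idea. In our problem, however, there are no labels, the distribution is singular, and the coordinates in which low-degree approximation works are not observed.

Our selection step follows the minimum-distance principle of Yatracos [19]. Eldan [8] used random perturbations of a ball to hide its volume. We perturb by a spherical spin-glass field, expanded around a point as in Subag [17].

## 2 Matching Method for Boundary Detection

Fix $\kappa\ge2$ and an integer $m\ge2$. All limits are taken as $n\to\infty$. Constants $C$ depend only on $\kappa$ and $m$, and all $o(\cdot)$ terms are uniform over the models defined below.

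A *template* is a compact domain $\Omega$ in the unit ball of $\mathbb R^n$ whose boundary $\Sigma$ is smooth and has reach at least $1/\kappa$. It need not be convex or connected, and the main example is the unit ball itself. Let $\mathcal N(\lambda)$ be the number of eigenvalues of $-\Delta_\Sigma$ in $[0,\lambda]$, with multiplicity.

An *embedding* is a map $\Phi:\Omega\to\mathbb R^D$ such that
$$|\Phi(u)-\Phi(u')|\ge|u-u'|/\kappa,$$
and whose derivatives of orders $0,\dots,m-1$ are bounded by $\kappa$ and $\kappa$-Lipschitz in operator norm. The case $m=2$ is the case of bounded curvature.

A *model* $P$ consists of an embedding and a random point $U\in\Omega$ whose density is between $1/\kappa$ and $\kappa$ times the uniform density. The clean data point is $X=\Phi(U)$, and we also write $P$ for its law. Its density on $M=\Phi(\Omega)$ can be discontinuous, and can vary by a factor that is exponential in $n$. The estimator knows $\Omega$, $\kappa$ and $m$, but not the model.

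We observe $N$ independent copies of $Y=X+Z$. The noise $Z$ has an unknown law, which may depend on $U$. We assume that
$$\big\|\mathbb E[ZZ^T\mid U]\big\|_{\rm op}\le\frac{\delta}{n^2},\qquad \mathbb E|Z|^2\le\frac\delta n\tag{1}$$
for some sequence $\delta\to0$. The noise vector can therefore be almost $\sqrt n$ times longer than the distance we are measuring.

For $x\in M$, let $d_M(x)$ be the Euclidean distance to $\partial M$. Let $\nu_M(x)$ be the inward unit normal to $\partial M$, tangent to $M$, at a nearest boundary point. The *loss* of estimates $\hat d_i,\hat\nu_i$ is
$$L=\frac1N\sum_{i=1}^N\min\big\{1,\ n|\hat d_i-d_M(X_i)|+|\hat\nu_i-\nu_M(X_i)|\big\}.$$
Their *concordance*, a threshold-free analogue of AUC, is
$$\frac1{N(N-1)}\sum_{i\ne j}\mathbb P\big[(\hat d_i-\hat d_j)(d_M(X_i)-d_M(X_j))>0\big].$$

### 2.1 The algorithm

The method has one parameter, a frequency cutoff $\lambda$.

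1. **Candidate list:** Before seeing the data, build the finite list $\mathcal G$ of functions on $\mathbb R^D$ given by Lemma A.6. Each model $P$ is assigned a function $g_P\in\mathcal G$ that approximates $d_M$ at typical points of $P$.

2. **Distribution matching:** For each triple $(g,g',h)\in\mathcal G^3$, define the statistic
$$S=\big(ng,\ ng',\ nh,\ \nabla g\cdot\nabla g',\ |\nabla g'|,\ |\nabla h|\big):\mathbb R^D\to\mathbb R^6.$$
For laws $P,P'$ on $\mathbb R^D$, take the transportation distance with cost $\min\{1,|s-s'|\}$ between the two laws of $S$. Let $\rho(P,P')$ be its maximum over all triples. From a finite $(1/n)$-net of the models under $\rho$, choose the model $\hat P$ closest to the empirical distribution of the data.

3. **Boundary score:** Return $\hat d_i=g_{\hat P}(Y_i)$ and $\hat\nu_i=\nabla g_{\hat P}(Y_i)$.

The net in Step 2 exists because, on models, $\rho$ compares finitely many laws on a bounded subset of $\mathbb R^6$.

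There are two obstacles. First, the frequencies that we can afford to record locate the manifold only to within about $n^{-1/2}$, whereas we need distances to within $o(1/n)$. Lemma A.5 closes this gap by repeatedly correcting a scalar function. Second, the right candidate has to be recognized without labels. Lemma A.7 shows that the six statistics in $S$ suffice.

### 2.2 Guarantees for the Boundary Scores

**Theorem 2.1.** *Suppose that one of the following holds:*

1. *$m=2$, $\Omega$ is any template, and $\lambda/n^{3/2}\to\infty$;*
2. *$m\ge3$, $\Omega$ is the unit ball, and $\lambda=n^{1+1/m}\log n$.*

*If $N\ge n^{13}D\,\mathcal N(\lambda)$, then the matching method has $\mathbb EL\to0$ and concordance tending to $1$, uniformly over all models and all noise satisfying (1).*

The eigenvalues of the unit sphere are $\ell(\ell+n-2)$, and the polynomials of degree at most $\ell$ form a space of dimension at most $(n+1)^\ell$. Hence $\mathcal N(\lambda)\le(n+1)^{2\lambda/n}$ for the ball, which gives the following.

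**Corollary 2.2.** *Let $\Omega$ be the unit ball. The conclusion of Theorem 2.1 holds if $m=2$ and $\log(N/D)/(\sqrt n\log n)\to\infty$. It also holds if $m\ge3$ and $\log(N/D)\ge3n^{1/m}\log^2n$.*

A *closed model* is defined like a model, except that $U$ is drawn from $\Sigma$. Its data lie on a manifold without boundary.

**Corollary 2.3.** *Under the hypotheses of Theorem 2.1, there is a test that distinguishes models from closed models with error probability $o(1)$.*

## 3 Lower Bounds for Boundary Detection

**Theorem 3.1.** *Let $\Omega$ be the unit ball and let $D\ge n$. Suppose that either $m=2$ and $\log N=o(\sqrt n\log n)$, or $m\ge3$ and $\log N\le n^{1/m}$. Then every method, randomized or not, has concordance at most $1/2+o(1)$ on some noiseless model.*

Some dependence on the template is also unavoidable. Let $\Omega$ consist of $K$ equal balls, and let $\Phi$ dilate each one about its center by an independent uniform factor in $[1-n^{-1/2},1]$. If $N=o(K)$, a typical point is alone in its ball, and the unknown dilation hides any radial displacement of order $1/n$. So $N$ must grow at least linearly in $K$, as $\mathcal N(\lambda)$ does.

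The hyperplane score remains uninformative far above our threshold. The reason is that random points in high dimension form only acute triangles, as in the argument of Erdős and Füredi [9].

**Proposition 3.2.** *Sample $N\le e^{n/100}$ points uniformly from the unit ball of $\mathbb R^n$. With probability $1-o(1)$, the hyperplane method of [12], run with the correct dimension $n$ and any neighborhood size, gives every point the score $1$.*

*Proof.* Except with probability $N^2e^{-n/32}+N(3/4)^{n/2}$, we have $|X_i\cdot X_j|<1/4$ and $|X_i|^2>3/4$ for all $i\ne j$. Then $(X_j-X_i)\cdot(X_l-X_i)>0$ whenever $j,l\ne i$. Each displacement to a neighbor therefore has positive inner product with the sum of the displacements. ∎

## 4 Conclusions

Boundary detection is possible long before the data contain any small neighborhoods. The smoothness of the embedding determines the threshold, which is $n^{\Theta(\sqrt n)}$ under bounded curvature.

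Several questions remain. Our estimator searches a very large list and needs the template, and we do not know whether either feature can be removed. For $m\ge3$, our bounds on $\log N$ differ by a factor of order $\log^2n$. Finally, our lower bound concerns ranking, so estimating normals or testing for a boundary might take fewer samples.

## Appendix A: Mathematical proofs

### A.1 Proof of Theorem 2.1 for the matching method

In case 1 we may assume $n^{3/2}\le\lambda\le n^2$, by running the method with cutoff $\min\{\lambda,n^2\}$. For functions $f$ on $\mathbb R^D$ and $b$ on $\Sigma$, define
$$\|f\|_*=|f(0)|+|\nabla f(0)|+\operatorname{Lip}(\nabla f),\qquad \|b\|_*=\sup|b|+\sup|\nabla b|+\operatorname{Lip}(\nabla b).$$
Here $\nabla b$ is the tangential gradient, viewed as a vector in $\mathbb R^n$.

*Proof of Theorem 2.1.* By Lemma A.6, every $g\in\mathcal G$ has $\|g\|_*\le C$, and
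$$\log|\mathcal G|\le CDn\,\mathcal N(\lambda)\log n=o(N).$$

We first remove the noise. For each $g\in\mathcal G$, Taylor's formula and (1) give
$$\mathbb E\big[n|g(Y)-g(X)|+|\nabla g(Y)-\nabla g(X)|\big]\le n\,\mathbb E|\nabla g(X)\cdot Z|+Cn\,\mathbb E|Z|^2+C\,\mathbb E|Z|=o(1).$$
By Hoeffding's inequality and a union bound,
$$\max_{g\in\mathcal G}\frac1N\sum_i\min\big\{1,\ n|g(Y_i)-g(X_i)|+|\nabla g(Y_i)-\nabla g(X_i)|\big\}=o_P(1).\tag{2}$$

Each statistic $S(X)$ lies in $[-Cn,Cn]^6$. Divide this cube into at most $Cn^{12}$ cubes of side $1/n$. Comparing the masses of these cubes shows that the expected transportation distance between the law of $S(X)$ and its empirical version is at most $C/n+C\sqrt{n^{12}/N}=o(1)$.

Changing one sample changes that distance by at most $1/N$. McDiarmid's inequality, a union bound over $\mathcal G^3$, and (2) now give $\rho(P_N,P)=o_P(1)$, where $P_N$ is the empirical law of the $Y_i$. Consequently $\rho(\hat P,P)\le2\rho(P_N,P)+1/n=o_P(1)$.

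For $g\in\mathcal G$, let
$$\ell(g)=\mathbb E\min\{1,\ n|g(X)-d_M(X)|+|\nabla g(X)-\nu_M(X)|\}.$$
Lemma A.7 applies to every sequence of pairs of models whose distance tends to zero, so $\ell(g_{\hat P})=o_P(1)$. Hoeffding's inequality replaces $\ell$ by its empirical version, uniformly over $\mathcal G$. Together with (2), this proves $\mathbb EL\to0$.

Finally, Lemma A.1 shows that $\mathbb P[n|d_M(X_1)-d_M(X_2)|\le\epsilon_n]\to0$ whenever $\epsilon_n\to0$. Hence the concordance tends to $1$. ∎

We now establish the lemmas, beginning with the geometry near the boundary.

**Notation.** Let $\sigma$ be normalized surface measure on $\Sigma$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\sigma$, with the Hilbert–Schmidt norm on matrices. Let $\Pi$ be the projection onto the eigenfunctions with eigenvalue at most $\lambda$, applied entrywise, and write $\mathcal N=\mathcal N(\lambda)$.

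Let $\mathbf e(\theta)$ be the inward unit normal of $\Sigma$. We use three standard consequences of the reach bound [10]:

- The principal curvatures are at most $\kappa$ in absolute value.
- $|\mathbf e(\theta)\cdot(\theta'-\theta)|\le\kappa|\theta'-\theta|^2/2$ for $\theta,\theta'\in\Sigma$.
- Points of $\Sigma$ at distance $r\le1/\kappa$ are joined in $\Sigma$ by a path of length at most $2r$.

In particular, first-order Taylor expansions on $\Sigma$ have remainder at most $C\|b\|_*|\theta'-\theta|^2$.

For an embedding $\Phi$, let $\phi$ and $J$ be the restrictions to $\Sigma$ of $\Phi$ and its Jacobian matrix. Set
$$G=J(I-\mathbf e\mathbf e^T),\qquad A=G(G^TG+\mathbf e\mathbf e^T)^{-1}.$$
Then $G^TA$ is the identity on the tangent space of $\Sigma$. Also $\nabla(f\circ\phi)=G^T(\nabla f\circ\phi)$, and $\|f\circ\phi\|_*\le C\|f\|_*$.

The vector $z=A^TJ\mathbf e$ is tangent to $\Sigma$, and we can write
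$$J\mathbf e=a\nu+Gz,\qquad a>0,\quad|\nu|=1,\quad G^T\nu=0.$$
Thus $\nu(\theta)$ is the inward normal of $\partial M$ at $\phi(\theta)$. Since $a=|J(\mathbf e-z)|\le|J\mathbf e|$, we have $1/\kappa\le a\le\kappa$. The quantities $G,A,z,a,\nu$ are bounded by $C$ and are $C$-Lipschitz in $\theta$. For fixed $\theta$, they are also $C$-Lipschitz functions of $J$. These bounds use the operator norm for matrices.

Write $U=\Theta+(T/n)\mathbf e(\Theta)$, where $\Theta$ is a nearest point of $\Sigma$. Functions on $\Sigma$ are evaluated at $\Theta$ unless stated otherwise.

**Lemma A.1.**

(a) *Events determined by $(\Theta,T)$ have probability $o(1)$ if and only if they do under $\sigma\otimes\mathrm{Exp}(1)$.*

(b) *We have $n\,d_M(X)=aT+O(T^2/n)$ and $\nu_M(X)=\nu+O(T/n)$.*

(c) *If $\|g\|_*\le C$ and $b=g\circ\phi$, then $\nabla g(X)=\nabla g\circ\phi+O(T/n)$ and*
$$ng(X)=nb+T\big(a\,\nu\cdot(\nabla g\circ\phi)+z\cdot\nabla b\big)+O(T^2/n).$$

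*Proof.* Let $B$ be the unit ball, and let $\Omega_t$ be the set of points of $\Omega$ at distance at least $t$ from $\Sigma$. Since $\Omega_t+tB\subset\Omega\subset B$, the Brunn–Minkowski inequality gives $|\Omega_t|\le(1-t)^n|\Omega|$. Therefore $\mathbb P[T>K]\le\kappa e^{-K}$.

For $t<n/\kappa$, the density of $(\Theta,T)$ with respect to $\sigma\otimes dt$ is within a factor $\kappa$ of
$$\frac{|\Sigma|}{n|\Omega|}\prod_{i=1}^{n-1}(1-tk_i/n),$$
where the $k_i$ are the principal curvatures. The first factor is at least $1$ by the divergence theorem. It is at most $\kappa$ because $|\Omega|\ge|\Sigma|\int_0^{1/\kappa}(1-\kappa s)^{n-1}ds$. So for large $n$, the density on $\{T\le K\}$ is bounded above and below in terms of $K$ and $\kappa$. With the tail bound, this proves (a).

We have $X=\phi(\Theta)+(T/n)(a\nu+Gz)+O(T^2/n^2)$, which gives (c).

If $\phi(\theta')$ is a nearest boundary point to $X$, then $|\theta'-\Theta|\le CT/n$. This gives the claim about $\nu_M$. It also gives
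$$d_M(X)\ge\nu\cdot(X-\phi(\theta'))=aT/n+O(T^2/n^2).$$
For the reverse inequality, use the endpoint of the geodesic in $\Sigma$ that leaves $\Theta$ with velocity $(T/n)z$ and runs for unit time. ∎

We use Whitney's extension theorem in the following dimension-free form [18, 4]. Suppose that a function $f$ and a vector field $V$ on a subset of a Euclidean space satisfy
$$|f(y)-f(x)-V(x)\cdot(y-x)|\le K|y-x|^2,\qquad|V(y)-V(x)|\le K|y-x|.\tag{3}$$
Then $f$ extends to a $C^1$ function $F$ on the whole space such that $\nabla F=V$ on the subset and $\operatorname{Lip}(\nabla F)$ is at most an absolute constant times $K$.

**Lemma A.2.** *For any embedding, any function $b$ on $\Sigma$ with $\|b\|_*<\infty$, and $s\in\{0,1\}$, there is a function $F$ on $\mathbb R^D$ with*
$$F\circ\phi=b,\qquad\nabla F\circ\phi=A\nabla b+s\nu,\qquad\|F\|_*\le C(\|b\|_*+s).$$

When $s=0$, we fix one such $F$ and call it the *tangential extension* of $b$ along $\phi$.

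*Proof.* The field $V=A\nabla b+s\nu$ is Lipschitz and satisfies $G^TV=\nabla b$. Also $\phi(\theta')-\phi(\theta)=G(\theta)(\theta'-\theta)+O(|\theta'-\theta|^2)$. Since $\phi$ is bi-Lipschitz, Taylor's formula for $b$ gives (3) on $\phi(\Sigma)$. The bounds at the origin follow from $|\phi|\le\kappa$. ∎

The Laplacian of the vector-valued map $\phi$ can have size $n$. The next lemma uses the fact that a scalar function has a much smaller Laplacian on average.

**Lemma A.3.** *Let $\|b\|_*\le C$.*

(a) $\|b-\Pi b\|_2\le\min\{C\sqrt n/\lambda,\ \|\nabla b\|_2/\sqrt\lambda\}$.

(b) *If $nb=O_P(1)$ under $\sigma$, then $\nabla b=o_P(1)$.*

*Proof.* The Ricci curvature of $\Sigma$ is at most $\kappa^2n$, so Bochner's formula gives
$$\|\Delta b\|_2^2=\int\big(|\nabla^2b|_{\rm HS}^2+\operatorname{Ric}(\nabla b,\nabla b)\big)\,d\sigma\le Cn.$$
Part (a) follows by expanding in eigenfunctions.

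For (b), fix $K$ and let $\bar b$ be $b$ truncated to $[-K/n,K/n]$. Then
$$\int_{\{|nb|<K\}}|\nabla b|^2\,d\sigma=-\int\bar b\,\Delta b\,d\sigma\le CK/\sqrt n.$$
Let $n\to\infty$ and then $K\to\infty$. ∎

Set $\omega=(n\log n/\lambda)^{(m-1)/2}$. In both cases of the theorem, for large $n$,
$$n^{-1/2}\le\omega\le n^{-1/5},\qquad(n/\lambda)^{m/2}=o(n^{-1/2}),\qquad\min\{\sqrt n/\lambda,\ \omega/\sqrt\lambda\}=o(1/n).\tag{4}$$

**Lemma A.4.** *There is a set of at most $\exp(CDn\mathcal N\log n)$ embeddings, called representatives, with the following property. Every embedding $\Phi$ has a representative $\Phi_0$ for which $w=\phi-\phi_0$ and $W=J-J_0$ satisfy*
$$\|w\|_2=o(n^{-1/2}),\qquad\|W\|_{\rm op}\le C\omega+R\quad\text{pointwise},$$
*where $R$ is a function with $\|R\|_2\le1/n$.*

*Proof.* The pairs $(\Pi\phi,\Pi J)$ lie in a ball of radius $C\sqrt n$ in a space of dimension $D(n+1)\mathcal N$. Choose embeddings that give a maximal $n^{-2}$-separated set of these pairs. Their number is as claimed, and each $\Phi$ has a representative with $\|\Pi w\|_2,\|\Pi W\|_2\le n^{-2}$.

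Let $Q_t=e^{t\Delta}$. Say that a scalar function $f$ on $\Omega$ has *order $j$* if its derivatives of orders less than $j$ are bounded by $C$ and $C$-Lipschitz. For $1\le j\le m$, we claim that such a function satisfies
$$\sup_\Sigma|(I-Q_t)^mf|\le C(nt)^{j/2}.\tag{5}$$

Since $I-Q_t$ has norm at most $2$ on $L^\infty$, it suffices to prove this with exponent $\lceil j/2\rceil$ in place of $m$. We have $\Delta|x-\theta|^2\le Cn$ on $\Sigma$, so the heat kernel has mean squared displacement at most $Cnt$. This proves the case $j=1$. The case $j=2$ follows from $I-Q_t=-\int_0^tQ_s\Delta\,ds$ and $|\Delta f|\le Cn$.

If $j\ge3$, then $\Sigma$ is the unit sphere. In terms of Euclidean derivatives,
$$\Delta f(u)=\operatorname{tr}\nabla^2f(u)-u^T\nabla^2f(u)\,u-(n-1)\,u\cdot\nabla f(u).$$
So $n^{-1}\Delta f$ is the restriction of a function of order $j-2$. The same integral identity now proves (5) by induction.

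Apply (5) with $j=m$ and $t=1/\lambda$ to $y\cdot w$, for every unit vector $y$. This gives
$$\|w-\Pi w\|_2\le C\|(I-Q_t)^mw\|_2\le C(n/\lambda)^{m/2},$$
and the first claim follows from (4).

Next apply (5) with $j=m-1$ and $t=3\log n/\lambda$ to $y^TWy'$, for all unit vectors $y,y'$. This gives $\|(I-Q_t)^mW\|_{\rm op}\le C\omega$. Let $R=|W-(I-Q_t)^mW|_{\rm HS}$. Since $1-(1-x)^m\le\min\{1,mx\}$ on $[0,1]$,
$$\|R\|_2\le\|\Pi W\|_2+mn^{-3}\|W\|_2\le1/n.\qquad∎$$

A function that vanishes on $\phi_0(\Sigma)$ need not be $o(1/n)$ on $\phi(\Sigma)$. The next lemma repairs this with a correction from a short list.

**Lemma A.5.** *For each representative $\Phi_0$, there is a set $\mathcal H(\Phi_0)$ of at most $\exp(C\mathcal N\log n)$ functions $H$, each with $\|H\|_*\le C$, that has the following property. If $\Phi$ is represented by $\Phi_0$, and if $\|f\|_*\le1$ and $f\circ\phi_0=0$, then some $H\in\mathcal H(\Phi_0)$ satisfies*
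$$\|(f+H)\circ\phi\|_1=o(1/n),\qquad\|\nabla H\circ\phi\|_2=o(1).$$

*Proof.* Let $\|F\|_*\le C$, and put $r=F\circ\phi_0-F\circ\phi$. Then $\|r\|_*\le C$. Taylor's formula and the chain rule give
$$|r|\le|\nabla F\circ\phi_0|\,|w|+C|w|^2,\qquad|\nabla r|\le\|W\|_{\rm op}|\nabla F\circ\phi_0|+C|w|.$$
By Lemma A.4,
$$\|r\|_1\le o(n^{-1/2})\|\nabla F\circ\phi_0\|_2+o(1/n),\tag{6}$$
$$\|\nabla r\|_2\le C\omega\|\nabla F\circ\phi_0\|_2+Cn^{-1/2}.\tag{7}$$
We use (7) to shrink the gradient of the error until (6) is strong enough.

For $j=1,2,3$, let
$$\mathcal B_j=\big\{b:\ \|b\|_*\le C_j,\ \ \|\nabla b\|_2\le C_j(\omega^j+n^{-1/2})\big\},$$
where the constants $C_j$ are chosen successively below. By Lemma A.3(a) and (4), every $b\in\mathcal B_j$ has $\|b-\Pi b\|_2=o(1/n)$. Discretizing $\Pi b$ at scale $n^{-2}$ gives a net *contained in* $\mathcal B_j$ that approximates every member to within $o(1/n)$ in $L^2$. This net has at most $\exp(C\mathcal N\log n)$ elements, and it does not depend on $\Phi$ or $f$.

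Let $\mathcal H(\Phi_0)$ consist of all sums $F_1+F_2+F_3$, where $F_j$ is the tangential extension along $\phi_0$ of an element of the $j$th net.

Given $\Phi$ and $f$, set $r_1=-f\circ\phi$. By (7) with $F=f$, we have $r_1\in\mathcal B_1$ for a suitable $C_1$. Given $r_j\in\mathcal B_j$, choose a net element $b_j$ with $\|r_j-b_j\|_2=o(1/n)$. Let $F_j$ be its extension, and set
$$r_{j+1}=b_j-F_j\circ\phi=F_j\circ\phi_0-F_j\circ\phi.$$

By Lemma A.2, $\|\nabla F_j\circ\phi_0\|_2\le C(\omega^j+n^{-1/2})$. For $j=1,2$, inequality (7) shows that $r_{j+1}\in\mathcal B_{j+1}$ for a suitable $C_{j+1}$. Since $\omega^3\le n^{-1/2}$, inequality (6) shows that $\|r_4\|_1=o(1/n)$.

For $H=F_1+F_2+F_3$, we obtain
$$(f+H)\circ\phi=\sum_{j=1}^3(b_j-r_j)-r_4,$$
which proves the first claim. The second follows from $\|\nabla F_j\circ\phi\|_2\le\|\nabla F_j\circ\phi_0\|_2+C\|w\|_2$. ∎

**Lemma A.6.** *There are lists $\mathcal G_1\subset\mathcal G$ of functions with $\|g\|_*\le C$ and $\log|\mathcal G|\le CDn\mathcal N\log n$ such that the following hold for every model $P$.*

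(a) *Some $g_P\in\mathcal G_1$ satisfies $\|g_P\circ\phi\|_1=o(1/n)$ and $\|\nabla g_P\circ\phi-\nu\|_2=o(1)$.*

(b) *For every $g'\in\mathcal G_1$, with $b=g'\circ\phi$, some $h\in\mathcal G$ satisfies $\|h\circ\phi-b\|_1=o(1/n)$ and $\|\nabla h\circ\phi-A\nabla b\|_2=o(1)$.*

*Proof.* For each representative $\Phi_0$, Lemma A.2 gives $f_0$ with $f_0\circ\phi_0=0$, $\nabla f_0\circ\phi_0=\nu_0$, and $\|f_0\|_*\le K_1$ for a constant $K_1$. Let $\mathcal G_1$ consist of all functions $f_0+K_1H$ with $H\in\mathcal H(\Phi_0)$. Part (a) follows from Lemma A.5 applied to $f_0/K_1$, together with
$$|\nabla f_0\circ\phi-\nu|\le C(|w|+\|W\|_{\rm op}).$$

For each representative $\Phi_0$ and each $g'\in\mathcal G_1$, let $F$ be the tangential extension of $g'\circ\phi_0$ along $\phi_0$. Then $F-g'$ vanishes on $\phi_0(\Sigma)$, and $\|F-g'\|_*\le K_2$ for a constant $K_2$. Form $\mathcal G$ by adding to $\mathcal G_1$ all functions $F+K_2H$ with $H\in\mathcal H(\Phi_0)$.

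Since $\nabla F\circ\phi_0=A_0G_0^T(\nabla g'\circ\phi_0)$, we have $|\nabla F\circ\phi-A\nabla b|\le C(|w|+\|W\|_{\rm op})$. Part (b) now follows from Lemma A.5 applied to $(F-g')/K_2$. The size bound follows from Lemmas A.4 and A.5. ∎

**Lemma A.7.** *Let $P,P'$ be sequences of models with $\rho(P,P')\to0$, and let $g'=g_{P'}$. Then, under $P$,*
$$ng'(X)=n\,d_M(X)+o_P(1),\qquad\nabla g'(X)=\nu_M(X)+o_P(1).$$

*Proof.* Let $g=g_P$ and $b=g'\circ\phi$. Let $h$ be given by Lemma A.6(b), and put $c=\nabla g\cdot\nabla g'$. Functions on $\mathbb R^D$ are evaluated at the sample point of the model under discussion.

Because $\rho(P,P')\to0$, the two sample points can be coupled so that their statistics $S$ for $(g,g',h)$ differ by $o_P(1)$. This lets us transfer statements about $S$ between the models. By Lemma A.1(a), when we prove an $o_P$ or $O_P$ statement within either model, we may assume $(\Theta,T)\sim\sigma\otimes\mathrm{Exp}(1)$.

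We will use the following fact. If $\alpha$ and $\gamma$ are functions of $\Theta$ that are $O_P(1)$, then
$$\alpha+\gamma T\ge-o_P(1)\quad\Longrightarrow\quad\alpha\ge-o_P(1)\ \text{ and }\ \gamma\ge-o_P(1).\tag{8}$$
To see this, restrict to $|\alpha|,|\gamma|\le K$. If $\alpha<-\epsilon$, then $T<\epsilon/(2K)$ forces $\alpha+\gamma T<-\epsilon/2$. If $\gamma<-\epsilon$, then $T>(K+1)/\epsilon$ forces $\alpha+\gamma T<-1$. Both conditions on $T$ have fixed positive probability and are independent of $\Theta$.

*Step 1: a linear relation.* By Lemmas A.1(c) and A.6(a), under $P$,
$$ng=aT+o_P(1),\qquad\nabla g=\nu+o_P(1).\tag{9}$$
The corresponding statement holds for $g'$ under $P'$. Under both models, therefore, $ng$ and $ng'$ are $O_P(1)$ and at least $-o_P(1)$, and $|\nabla g'|=1+o_P(1)$.

Under $P$, Lemma A.1(c) gives $nb=O_P(1)$, so $\nabla b=o_P(1)$ by Lemma A.3(b). Hence $\nabla h=o_P(1)$ and $nh=nb+o_P(1)$. Applying Lemma A.1(c) again,
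$$ng'=nb+aT\,\nu\cdot(\nabla g'\circ\phi)+o_P(1).\tag{10}$$
With (9), this gives
$$ng'=nh+c\,ng+o_P(1),\qquad|\nabla h|=o_P(1).\tag{11}$$
These statements involve only $S$, so they hold under $P'$ as well.

*Step 2: the normals are parallel.* Work under $P'$, and let $c_0=\nu'\cdot(\nabla g\circ\phi')$. Then $c=c_0+o_P(1)$. The argument for (10), with the models exchanged, gives
$$ng=ng\circ\phi'+c_0a'T'+o_P(1).$$
Since $\nabla h=o_P(1)$, we also have $nh=nh\circ\phi'+o_P(1)$. Substituting these expressions and $ng'=a'T'+o_P(1)$ into (11) yields
$$(1-c_0^2)\,a'T'-\big(nh\circ\phi'+c_0\,ng\circ\phi'\big)=o_P(1).$$
Applying (8) with both signs shows that $c^2=1+o_P(1)$. This transfers to $P$.

*Step 3: the orientations and offsets agree.* Under $P$, we have $ng'\ge-o_P(1)$. By (8) and (10), it follows that $c\ge-o_P(1)$ and $nh\ge-o_P(1)$. In particular, $c=1+o_P(1)$ under both models.

Under $P'$, relation (11) now reads
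$$ng=-nh\circ\phi'+a'T'+o_P(1).$$
The left side is at least $-o_P(1)$, so (8) gives $nh\le o_P(1)$. This transfers to $P$.

Under $P$, we conclude that $nh=o_P(1)$, and so $ng'=ng+o_P(1)$. Moreover,
$$|\nabla g'-\nabla g|^2=|\nabla g'|^2+|\nabla g|^2-2c=o_P(1).$$
The lemma follows from (9) and Lemma A.1(b). ∎

*Proof of Corollary 2.3.* Suppose that $\rho(P,P')\to0$ along a subsequence, where $P$ is a closed model and $P'$ is a model. Let $g'=g_{P'}$, and take $h$ from Lemma A.6(b), which depends only on the embedding of $P$.

Under $P$ we have $ng'\circ\phi=O_P(1)$. Lemma A.3(b) then gives $ng'=nh+o_P(1)$ and $\nabla h=o_P(1)$. Transferring these statements to $P'$ gives $a'T'-nh\circ\phi'=o_P(1)$. This contradicts (8), because $a'\ge1/\kappa$.

The two classes are therefore separated in $\rho$ by a positive constant for large $n$. The proof that $\rho(P_N,P)=o_P(1)$ applies to both classes, so choosing the class closer to $P_N$ is a valid test. ∎

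### A.2 Proof of Theorem 3.1 for arbitrary methods

We take $D=n$, since the examples embed isometrically in any larger space. Set
$$p=\lceil5\log N/\log n+\log n\rceil,$$
and let $\xi$ be the centered Gaussian field on $S^{n-1}$ with covariance $(\theta\cdot\theta')^p$. It is a random homogeneous polynomial of degree $p$.

*Proof of Theorem 3.1.* Use the embedding $\Phi$, the set $\Gamma$ and the number $\beta$ from Lemma A.8 below, and take $U$ uniform in the ball. Then $U_i=e^{-E_i/n}\Theta_i$, where the $\Theta_i$ are uniform on the sphere, the $E_i$ are $\mathrm{Exp}(1)$, and all are independent of one another and of $\xi$.

With probability $1-o(1)$, every $\Theta_i$ lies in $\Gamma$ and every $|U_i|$ is at least $1/2$. On this event, the data are determined by the pairs
$$\big(X_i/|X_i|,\ n\log|X_i|\big)=\big(\Theta_i,\ \beta\xi(\Theta_i)-E_i\big).\tag{12}$$
Since $J=I+o(1)$ on $\Gamma$, Lemma A.1(b) gives $n\,d_M(X_i)=E_i+o_P(1)$. So for each pair $i\ne j$, the distances are ordered in the same way as $E_i,E_j$ with probability $1-o(1)$.

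Except with probability $N^2e^{-n^{3/5}/2}=o(1)$, we have $|\Theta_i\cdot\Theta_j|\le n^{-1/5}$ for all $i\ne j$. Given such directions, the covariance matrix of $(\xi(\Theta_i))_i$ is within $Nn^{-p/5}=o(1)$ of the identity in Hilbert–Schmidt norm. By Pinsker's inequality, replacing these values by independent standard normals costs $o(1)$ in total variation.

After this replacement, fix $i\ne j$ and delete the terms $E_i$ and $E_j$ from (12). This changes the joint law of the data and $(E_i,E_j)$ by at most $\mathbb E[E_i+E_j]/\beta=o(1)$ in total variation. The data are now independent of $(E_i,E_j)$, so any method orders these two numbers correctly with probability at most $1/2$.

Averaging over pairs and over $\xi$ shows that some realization of $\xi$ gives concordance at most $1/2+o(1)$. ∎

**Lemma A.8.** *There is a sequence $\beta\to\infty$ such that each realization of $\xi$ has an embedding $\Phi$ and a set $\Gamma\subset S^{n-1}$ with the following properties.*

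(a) *$\Phi(r\theta)=re^{\beta\xi(\theta)/n}\theta$ for $\theta\in\Gamma$ and $1/2\le r\le1$.*

(b) *$\|J-I\|_{\rm op}=o(1)$ uniformly on $\Gamma$.*

(c) *With probability $1-o(1)$, all of $\Theta_1,\dots,\Theta_N$ lie in $\Gamma$.*

*Proof.* Fix a smooth function $\chi$ that is $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$. Let $\eta>0$ be a small constant. We will find a function $h$ on the sphere such that:

- On $\Gamma$, it equals $\beta\xi/n$, and both $h$ and $\nabla h$ are $o(1)$.
- On $1/4\le|u|\le1$, the derivatives of $h(u/|u|)$ of orders less than $m$ are bounded by $C\eta$ and are $C\eta$-Lipschitz.

For small $\eta$, the map $\Phi(u)=u\exp\big(\chi(|u|)h(u/|u|)\big)$ is then an embedding that satisfies (a) and (b). When $\Gamma$ is empty, we take $h=0$. The Gaussian inequalities used below can be found in [3].

*The case $m\ge3$.* Here $p\le6n^{1/m}/\log n$ for large $n$, so $\beta=\eta\sqrt{n/(p^m\log n)}\to\infty$.

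Near the diagonal, the covariance of $\xi(u/|u|)$ is $e^{p\psi(u,u')}$, where $\psi=\log\frac{u\cdot u'}{|u||u'|}$. On the diagonal, $\psi$ and its first derivatives vanish, and its higher directional derivatives are bounded by constants. By the chain rule, a derivative of $e^{p\psi}$ of order $2j$ is at most $Cp^j$ there. Thus every directional derivative of $\xi(u/|u|)$ of order $j\le m+1$ has standard deviation at most $Cp^{j/2}$.

For $j\le m$, view these derivatives as a Gaussian process indexed by $u$ and $j$ unit vectors. This process is $Cp^{(j+1)/2}$-Lipschitz in $L^2$ on a bounded subset of $\mathbb R^{n(j+1)}$. By the Dudley and Borell–TIS inequalities, its supremum is at most $Cp^{j/2}\sqrt{n\log n}$ with probability $1-o(1)$.

On this event, take $\Gamma=S^{n-1}$ and $h=\beta\xi/n$. The $j$th derivative of $h$ is at most $C\eta p^{(j-m)/2}$, as required. Off this event, let $\Gamma$ be empty.

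*The case $m=2$.* Here $p=o(\sqrt n)$, so $\beta=\eta\sqrt n/p\to\infty$. A bound over the whole sphere would lose a factor $\sqrt{\log n}$, so we control $\xi$ at typical points and then extend.

Let $\Gamma$ be the set of $\theta$ such that $|\xi(\theta)|\le\sqrt n$, $|\nabla\xi(\theta)|\le2\sqrt{np}$, and
$$|\xi(\theta')-\xi(\theta)-\nabla\xi(\theta)\cdot(\theta'-\theta)|\le C_0\,p\sqrt n\,|\theta'-\theta|^2\quad\text{for all }\theta'\in S^{n-1}.\tag{13}$$
We show that $\mathbb P[\theta\notin\Gamma]\le Ce^{-n/2}$ for an absolute constant $C_0$, which implies (c).

Fix $\theta$. Write $\theta'=q\theta+y$ with $y\perp\theta$, and let $r=|\theta'-\theta|$. Comparing covariances gives the representation
$$\xi(\theta')=\sum_{k=0}^p\binom pk^{1/2}q^{p-k}\xi_k(y),$$
where the $\xi_k$ are independent Gaussian fields with covariance $(y\cdot y')^k$.

Since $1-s^k\le k(1-s)$ on $[-1,1]$, the Sudakov–Fernique inequality gives $\mathbb E\sup_{|y|=1}\xi_k(y)\le\sqrt{kn}$. By Borell–TIS, except with probability $Ce^{-n/2}$, we have $|\xi_0|\le\sqrt n$ and $|\xi_k(y)|\le2\sqrt{kn}\,|y|^k$ for all $y$ and all $k\ge1$. These bounds give the first two conditions, because $\xi(\theta)=\xi_0$ and $\nabla\xi(\theta)\cdot y=\sqrt p\,\xi_1(y)$.

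For (13), note that $|q^j-1|\le\min\{2,pr^2/2\}$ for $j\le p$. So the terms $k=0,1$ contribute at most $Cp\sqrt n\,r^2$. The remaining terms contribute at most $2\sqrt n\sum_{k\ge2}\sqrt{k\pi_k}$, where $\pi$ is the binomial distribution with $p$ trials and mean $\mu=p|y|^2\le pr^2$.

If $\mu\le1$, then $\pi_k\le\mu^k/k!$ bounds this sum by $C\mu$. If $\mu\ge1$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_k\sqrt{k\pi_k}\Big)^2\le\s\!\sum_k k\big(1+(k-\mu)^2\big)\pi_k\ \sum_k\frac1{1+(k-\mu)^2}\le C\mu^2.$$
This proves (13).

Next we show that $|\nabla\xi(\theta)-\nabla\xi(\theta')|\le Cp\sqrt n\,r$ for $\theta,\theta'\in\Gamma$. This is immediate if $r\ge1$. Otherwise, take a unit vector $y\perp\theta$, and apply (13) from both base points at the two points $\sqrt{1-r^2}\,\theta\pm ry$. Subtracting bounds the $y$-component of the difference of the gradients by $Cp\sqrt n\,r$. Its $\theta$-component has size $|\nabla\xi(\theta')\cdot(\theta-\theta')|\le2\sqrt{np}\,r$.

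Thus $\beta\xi/n$ and its gradient satisfy (3) on $\Gamma$ with $K=C\eta$. Their sizes on $\Gamma$ are at most $\eta/p$ and $2\eta/\sqrt p$. Their Whitney extension, restricted to the sphere, is the required function $h$. ∎
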